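\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}
\usepackage{booktabs}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Bias}{Bias}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{How Far Can the Logit Shift Be Improved?\\ Lower Bounds for Recalibration under Dependent Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
After an election, voter-level support scores are often moved by a constant on the logit scale until they add up to the observed vote total. Rosenman and Olivella justify this ``logit shift'' as an approximation to the posterior given the total, assuming independent votes. We ask how far that justification extends, and how much better another adjustment could be, when votes may have any joint distribution with the scores as marginals. We first bound from below the expected distance between the logit shift and the posterior. For small forecast misses the bound is proportional to the variance of the total, and its constant is sharp. We then consider all possible adjustment rules. Assuming that the expected total is an integer, we find exactly the smallest worst-case bias, per unit of variance of the total, that a rule can have. With many uncertain voters, the logit shift is within a factor of $5$ of this optimum whenever the expected vote share is between $1/3$ and $2/3$. As the trailing party's expected share $m$ tends to zero, the factor is at most $(2+o(1))\log(1/m)$, and we construct landslide electorates showing that the coefficient $2$ cannot be reduced.
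\end{abstract}

\section{Problem Description}

An analyst has scores $p_1,\dots,p_N\in(0,1)$, each the probability that a given voter will choose the Democrat in a two-candidate race. She expects $\mu=\sum_i p_i$ Democratic votes, and on election night she observes $D$. She must now distribute the forecast miss $\Delta=D-\mu$ among the voters. The usual solution is the logit shift,
\[
\tilde p_i=\frac{p_i}{p_i+(1-p_i)\alpha},\qquad\text{with $\alpha\in[0,\infty]$ chosen so that }\sum_i\tilde p_i=D .
\]
It carries the uniform swing of \citet{butler} over to the logit scale, and it is widely used to estimate how subgroups voted \citep{gg13,gg20,kuriwaki}.

\citet{ro} compare $\tilde p_i$ with the posterior probability of a Democratic vote given $D$; see also the published version, \citet{rmo}. For independent votes, they give an error of order $1/\sigma^2$, where $\sigma^2=\sum_ip_i(1-p_i)$. In that model the posterior probabilities are the inclusion probabilities of rejective sampling. The leading term of the error goes back to \citet{hajek}, with refinements by \citet{boistard}, so the independent case is well understood.

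Independence, however, implies that the vote share $D/N$ is known in advance to within about $N^{-1/2}$. Actual polls miss by several points, even in very large electorates \citep{shirani}. Such misses are the reason for recalibrating, and if the scores are correct marginal probabilities, they require dependent votes. Two questions follow. Is there some form of dependence under which the logit shift stays as close to the posterior as it is under independence? If not, how much would be gained by a different rule?

This note answers both. First, we prove an error floor for the logit shift that holds under every form of dependence and is sharp for small misses (Theorem~\ref{thm:logit}). When the scores fill the unit interval, a similar floor applies to a uniform swing on any scale (Theorem~\ref{thm:scale}). Next, for integer $\mu$, we find the least worst-case bias per unit of variance among all rules (Theorem~\ref{thm:minimax}). By this criterion, and for large $\sigma^2$, the logit shift can be improved by at most a constant factor in competitive races. In landslides it can be improved by a logarithmic factor, whose leading constant we determine (Theorem~\ref{thm:factor}). We close with examples and limitations.

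The direction of the bias is familiar. Averaging a logistic curve over a random intercept flattens it \citep{gail,neuhaus}, and Theorem~\ref{thm:logit} turns this attenuation into a finite-sample bound that needs no model. We know of no earlier lower bound for arbitrary recalibration rules, or comparison of the logit shift with the best of them.

\section{Recalibration under an unknown prior}

Let $W_i\in\{0,1\}$ indicate a Democratic vote, so that $D=\sum_iW_i$. We call a joint distribution of the $W_i$ a \emph{compatible prior} if $\p(W_i=1)=p_i$ for all $i$. Its posterior scores are $p_i^\star=\p(W_i=1\mid D)$.

A \emph{rule} assigns to each total $d\in\{0,\dots,N\}$ a vector $r(d)\in[0,1]^N$ with sum $d$. It may depend on the scores in any way, but it is chosen without knowledge of the prior. Define
\[
\Err(r)=\E\,\|r(D)-p^\star\|_1,\qquad \Bias(r)=\|\E\,r(D)-p\|_1 .
\]
Thus $\Err(r)/N$ is the expected error for the average voter.\footnote{We average over $D$ because an $\mathcal O(1/\sigma^2)$ bound cannot hold uniformly in $D$, even under independence. Take $n$ voters with score $1/2$, one voter with odds $2n-1$, and $D=1$. For the last voter, $\tilde p_i=1/2$ and $p_i^\star=(2n-1)/(3n-1)\to2/3$, although $\sigma^2>n/4$.} Half of $\Bias(r)$ is the largest number of votes by which the rule, on average, misstates the support of any subgroup. Since $\E\,p^\star=p$, Jensen's inequality gives
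\begin{equation}\label{eq:jensen}
\Err(r)\ge\Bias(r).
\end{equation}

The bias depends on the prior only through the distribution of $D$. Once that distribution is fixed, no assumption about dependence can bring the error below it. The following converse is a form of the standard ``Bayes plausibility'' condition \citep{kg}.

\begin{lemma}\label{lem:real}
Fix a distribution for $D$ and a rule $q$ with $\E\,q(D)=p$. Then some compatible prior has this distribution of the total and has $p^\star=q(D)$.
\end{lemma}
\begin{proof}
The polytope $\{z\in[0,1]^N:\sum_iz_i=d\}$ has binary vertices. Hence $q(d)$ is the mean of a distribution on binary vectors with $d$ ones. Draw $D$, and then draw $W$ from the corresponding distribution.
\end{proof}

\section{Limits on approximating the posterior}

\subsection{Preliminaries}

We begin with the logit shift itself. Write $v_i=p_i(1-p_i)$, and measure the heterogeneity of the scores by
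\[
H=\sum_iv_i\,|p_i-\bar p|,\qquad\text{where }\bar p=\frac1{\sigma^2}\sum_iv_ip_i .
\]

\begin{theorem}\label{thm:logit}
Under every compatible prior,
\[
\Err(\tilde p)\ \ge\ \Bias(\tilde p)\ \ge\ H\;\E\frac{\Delta^2}{(\sigma^2+|\Delta|)^2}\ \ge\ H\Var(D/N).
\]
Conversely, every distribution of $D$ with mean $\mu$ and $|\Delta|\le\sigma^2/3$ arises from a compatible prior under which
\[
\Err(\tilde p)=\Bias(\tilde p)\le H\;\E\frac{\Delta^2}{(\sigma^2-|\Delta|)^2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:logit}.
\end{proof}

When misses are small compared with $\sigma^2$, the least possible error is therefore asymptotic to $H\Var(D)/\sigma^4$. Under independence $\Var(D)=\sigma^2$, which matches the rate of \citet{ro}. If instead $H/N$ and $\Var(D/N)$ stay bounded away from zero, then so does the error per voter, however large the electorate. The proof also gives the sign of the bias. On average, the shift understates the support of the voters above any score threshold, so it understates polarization.

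One might hope to remove this floor by changing the scale. Given a continuous distribution function $F$, a \emph{uniform swing} is a rule of the form $r_i(d)=F(s_i+t(d))$, where $F(s_i)=p_i$ and $t(d)\in[-\infty,\infty]$. This covers the logit and probit shifts, as well as additive and proportional swings truncated to $[0,1]$.

\begin{theorem}\label{thm:scale}
Let $\eta$ be the length of the longest subinterval of $(0,1)$ containing no score. For every uniform swing and every compatible prior,
\[
\max_i\E\,|r_i(D)-p_i^\star|\ \ge\ \tfrac14\Var(D/N)-\eta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:scale}.
\end{proof}

The bound holds even if the scale is chosen with knowledge of the prior.

\subsection{Main Results}

We now allow arbitrary rules, and assume throughout this subsection that $\mu$ is an integer. A general rule can be unbiased for a given distribution of $D$, so we judge it by its worst case. Let $\Lambda(r)\in[0,\infty]$ be the infimum of the constants $\lambda\ge0$ for which
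\[
\Bias(r)\le\lambda\Var(D)\qquad\text{under every compatible prior.}
\]
Set $\Lambda^\star=\inf_r\Lambda(r)$.

The optimum is attained in a simple class. Given weights $\beta_i\ge0$ with sum one, a \emph{truncated linear rule} computes $p+\Delta\beta$ and truncates each entry to $[0,1]$. It then restores the total by moving other voters in the direction of the miss. If $\tau(d)$ is the total amount truncated, the result is at $\ell_1$ distance $2\tau(d)$ from $p+\Delta\beta$. The latter vector has mean $p$, so
\begin{equation}\label{eq:trunc}
\Lambda(r)\le\max_{d\ne\mu}\frac{2\tau(d)}{(d-\mu)^2}.
\end{equation}

\begin{theorem}\label{thm:minimax}
Let $\mu$ be an integer, and put $\psi(x,y)=\sum_i\min\{(1-p_i)/x,\ p_i/y\}$. Then
\[
\Lambda^\star=2\max_{x,y}\frac{1-\psi(x,y)}{x+y},
\]
where the maximum is over integers $1\le x\le N-\mu$ and $1\le y\le\mu$. A truncated linear rule attains $\Lambda^\star$. Moreover, for every rule $r$, some compatible prior has $\Var(D)>0$ and
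\[
\Err(r)\ge\Lambda^\star\Var(D),
\]
and so does every compatible prior with the same distribution of $D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

To read the formula, suppose the Democrat may run $x$ votes ahead of the forecast or $y$ votes behind. An unbiased rule must give each voter the same share of the gain as of the loss. Voter $i$ can absorb at most a share $(1-p_i)/x$ of the gain and $p_i/y$ of the loss, so a fraction $1-\psi(x,y)$ is left unmatched. The theorem says that this is the only obstacle, and that a single rule handles all pairs $(x,y)$ at once.

We can now measure the logit shift against every competitor.

\begin{theorem}\label{thm:factor}
Let $\mu$ be an integer, and let $m=\min\{\mu,N-\mu\}/N$ be the trailing party's expected share. Then
\[
\Lambda^\star\ \le\ \Lambda(\tilde p)\ \le\ 2\Big(1+m+\log\frac1m\Big)\Big(1+\frac2{\sigma^2}\Big)\Lambda^\star .
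\]
For every $\varepsilon>0$, there is a sequence of score vectors with integer $\mu$, $m\to0$ and $\sigma^2\to\infty$ along which $\Lambda^\star>0$ and
\[
\Lambda(\tilde p)\ \ge\ (2-\varepsilon)\log(1/m)\,\Lambda^\star .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:factor}.
\end{proof}

For instance, if the expected vote share is between $1/3$ and $2/3$ and $\sigma^2\ge72$, no rule improves on the logit shift by more than a factor of $5$, whatever the distribution of the scores. In the landslide examples, the trailing party's scores decay like $i^{-1/2}$, and the better rule is a truncated proportional swing.

\section{Examples}

\paragraph{Evenly spread scores.} Let $N$ be even and $p_i=(i-\frac12)/N$. Then $\sigma^2\sim N/6$ and $H\sim N/32$. For small misses, Theorem~\ref{thm:logit} puts the least error per voter of the logit shift at about $\frac98\Var(D/N)$.

Table~\ref{tab} evaluates the two bounds when the vote share misses by a fixed amount, equally often in each direction. Each row arises from a compatible prior, by Lemma~\ref{lem:real} with $q=p+\Delta v/\sigma^2$. The last row corresponds to the design of \citet{ro}, with totals 20\% away from $\mu$. For uniform scores and $N=1{,}000$, they report a root mean squared error of about $0.00022$ relative to the independent posterior. Under any compatible prior for which these two totals are the equally likely outcomes, the mean absolute error is at least $0.00439$, about twenty times as large.

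\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\toprule
Miss in vote share & Every prior: at least & Best prior: at most\\
\midrule
$\pm1$ point & 0.00010 & 0.00013\\
$\pm3$ points & 0.00072 & 0.00151\\
$\pm5$ points & 0.00166 & 0.00574\\
$\pm10$ points & 0.00439 & --\\
\bottomrule
\end{tabular}
\caption{Bounds on $\Err(\tilde p)/N$ from Theorem~\ref{thm:logit}, for evenly spread scores as $N\to\infty$. The upper bound does not apply in the last row.}
\label{tab}
\end{table}

For these scores, $\Lambda^\star=1/N$ exactly. The midpoint rule does not underestimate the integral of a concave function, so $\psi(x,y)\ge N/(2(x+y))$. This gives $(1-\psi)/(x+y)\le1/(2N)$, with equality at $x=y=N/2$. Hence every rule has error at least $\Var(D/N)$ per voter for some nondegenerate distribution of the total.

\paragraph{Polarized scores.} Give half the voters score $a<1/2$ and the others $1-a$. The truncated linear rule with $\beta_i=1/N$ has $\tau=(|\Delta|-Na)_+/2\le\Delta^2/(8Na)$. Thus $\Lambda^\star\le1/(4Na)$ by \eqref{eq:trunc}. Here $\sigma^2=Na(1-a)$ and $H=\sigma^2(\frac12-a)$. As $a\to0$ and $Na\to\infty$, Inequality~\eqref{eq:local} in the Appendix gives $\Lambda(\tilde p)\ge(1-o(1))/(2Na)$. Together with Theorem~\ref{thm:factor}, this shows that in tied races with $\sigma^2\to\infty$, the largest possible gain over the logit shift is a factor between $2$ and $3+2\log2<4.39$.

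\section{Discussion}

Independence is favorable to the logit shift because it makes the vote share nearly certain in advance. With heterogeneous scores and a forecast miss that does not vanish, the shift stays a fixed distance per voter from every compatible posterior, although Table~\ref{tab} shows that the distance can be small. In the worst case, every rule has a defect of this kind. The logit shift therefore has a justification that needs no independence: in large competitive races, its worst-case bias per unit of variance is within a small constant factor of the best possible.

These results have three limitations. First, we treat the scores as marginal probabilities. If they are instead probabilities conditional on a zero value of a common logit shock, conditioning on $D$ removes the shock, and the posterior is the same as under independence.

Second, our lower bounds apply to the full error, but the upper bounds in Theorems~\ref{thm:minimax} and~\ref{thm:factor} concern only bias. A rule with small bias may still be far from the posterior of a particular prior.

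Third, $\Lambda$ guards against rare, large misses. An analyst who is sure that $|\Delta|\le\sigma^2$ can use $p+\Delta v/\sigma^2$, which is then unbiased.

We have not determined the exact largest gain over the logit shift in tied races. The analogue of Theorem~\ref{thm:minimax} for more than two candidates is also left open.

\appendix

\section{Identities for the Logit Shift}\label{app:id}

Fix a total with $\Delta\ne0$. Direct calculation gives $\tilde p_i-p_i=v_i/(p_i+u)$, where $u=\alpha/(1-\alpha)$, read as $-1$ when $\alpha=\infty$. We have $u\ge0$ if $\Delta>0$ and $u\le-1$ if $\Delta<0$. The affine function $\ell(t)=\Delta(t+u)$ is therefore positive on $(0,1)$ and nonnegative at both endpoints. Put
\[
w_i=\frac{\tilde p_i-p_i}{\Delta}=\frac{v_i}{\ell(p_i)},\qquad c=\sum_iw_ip_i .
\]
The $w_i$ are positive and sum to one. Hence $0<c<1$ and $\ell(c)=\sum_iw_i\ell(p_i)=\sigma^2$, so that
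\begin{equation}\label{eq:w}
w_i=\frac{v_i}{\sigma^2+\Delta(p_i-c)}.
\end{equation}
Rearranging, we obtain
\begin{equation}\label{eq:rho}
\rho_i:=p_i+\frac{\Delta v_i}{\sigma^2}-\tilde p_i=\frac{\Delta^2}{\sigma^2}\,w_i(p_i-c).
\end{equation}
Set $\rho=0$ when $\Delta=0$. The entries of $\rho$ always sum to zero. Since $\E\Delta=0$, we also have $p-\E\tilde p=\E\rho$.

\section{Proof of Theorem~\ref{thm:logit}}\label{app:logit}

Let $A$ be the set of voters whose scores exceed some threshold. Terms with both indices in $A$ cancel in pairs, so
\[
\sum_{i\in A}w_i(p_i-c)=\sum_{i\in A,\,j\notin A}w_iw_j(p_i-p_j),\qquad
\sigma^2\sum_{i\in A}v_i(p_i-\bar p)=\sum_{i\in A,\,j\notin A}v_iv_j(p_i-p_j).
\]
Every term in these double sums is nonnegative. By \eqref{eq:w}, $w_i\ge v_i/(\sigma^2+|\Delta|)$. Then \eqref{eq:rho} gives
\begin{equation}\label{eq:top}
\sum_{i\in A}\rho_i\ge\frac{\Delta^2}{(\sigma^2+|\Delta|)^2}\sum_{i\in A}v_i(p_i-\bar p)\ge0 .
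\end{equation}
Choose $A=\{i:p_i>\bar p\}$. This set does not depend on $D$, and it makes the last sum equal to $H/2$. Since $\|\E\rho\|_1\ge2\sum_{i\in A}\E\rho_i$, the main lower bound follows. The weaker bound follows from $\sigma^2+|\Delta|\le N$, which holds because $v_i+p_i\le1$ and $v_i+(1-p_i)\le1$.

Now suppose $|\Delta|\le\sigma^2/3$. By \eqref{eq:w}, $w_i\le v_i/(\sigma^2-|\Delta|)$. The first inequality in \eqref{eq:top} therefore reverses if $\sigma^2+|\Delta|$ is replaced by $\sigma^2-|\Delta|$. For each total, take $A=\{i:p_i>c\}$ and use $\sum_{i\in A}v_i(p_i-\bar p)\le H/2$ to get
\[
\|\rho\|_1=2\sum_{i\in A}\rho_i\le\frac{H\Delta^2}{(\sigma^2-|\Delta|)^2}.
\]
Taking expectations bounds the bias.

The same bound on $w_i$ gives $|\tilde p_i-p_i|\le v_i/2$. Hence $q=\tilde p+(p-\E\tilde p)$ satisfies $|q_i-p_i|\le v_i$, and so lies in $[0,1]^N$, on the support of $D$. Its entries sum to $D$, and its mean is $p$. By Lemma~\ref{lem:real}, it is the posterior of a compatible prior. Under that prior, $\Err(\tilde p)=\|p-\E\tilde p\|_1$. \qed

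\section{Proof of Theorem~\ref{thm:scale}}\label{app:scale}

We use a quantitative form of the theorem of \citet{cd} on bounded harmonic functions of random walks. The method, a smoothing estimate followed by telescoping, is familiar from semigroup proofs of Buser's inequality \citep[e.g.][]{klartag}.

Let $T$ be any real random variable. Define $Kf(s)=\E f(s+T)$, $e=KF-F$ and $\epsilon=\sup_s|e(s)|$. We claim that
\begin{equation}\label{eq:cd}
\sd F(s+T)\le2\sqrt\epsilon\qquad\text{for all }s.
\end{equation}
Let $f$ be bounded, let $T_1,\dots,T_k$ be independent copies of $T$, and put $Z=f(s+T_1+\dots+T_k)$. Then $\E[Z\mid T_j]=K^{k-1}f(s+T_j)$. After centering, these $k$ variables are the projections of $Z$ onto mutually orthogonal subspaces. Bessel's inequality gives $k\Var K^{k-1}f(s+T)\le\Var Z$.

Here $\Var Z\le1/4$ for $f=F$, and $\Var Z\le\epsilon^2$ for $f=e$. From $F=K^nF-\sum_{k=1}^nK^{k-1}e$, we obtain
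\[
\sd F(s+T)\le\frac1{2\sqrt{n+1}}+\sum_{k=1}^n\frac\epsilon{\sqrt k}\le\frac1{2\sqrt{n+1}}+2\epsilon\sqrt n .
\]
Taking $n=\lfloor1/(4\epsilon)\rfloor$, or letting $n\to\infty$ if $\epsilon=0$, proves \eqref{eq:cd}.

Both $F$ and $KF$ are nondecreasing with values in $[0,1]$. If $s$ lies between neighboring points $s_i\le s_j$, then $e(s_i)-\eta\le e(s)\le e(s_j)+\eta$. Beyond the extreme points, the same holds with the missing value of $e$ replaced by $0$. Thus $\epsilon\le\max_i|e(s_i)|+\eta$. Averaging \eqref{eq:cd} over the $s_i$, we conclude that
\[
\frac14\Var\Big(\frac1N\sum_iF(s_i+T)\Big)\le\max_i|\E F(s_i+T)-p_i|+\eta .
\]
By truncation and bounded convergence, this also holds when $T$ takes the values $\pm\infty$. Set $T=t(D)$. The left side is then $\frac14\Var(D/N)$, and $|\E\,r_i(D)-p_i|\le\E|r_i(D)-p_i^\star|$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

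Let $\gamma$ be the maximum of $(1-\psi(x,y))/(x+y)$ over the stated integers. Since $\psi(N-\mu,\mu)\le1$, we have $\gamma\ge0$. The inequality is strict unless all scores are equal.

\paragraph{Lower bound.} Fix a rule $r$, admissible integers $x,y$, and $0<\epsilon\le\min_i\min\{p_i,1-p_i\}$. Let
\begin{equation}\label{eq:law}
\p(\Delta=x)=\frac{\epsilon y}{x+y},\qquad\p(\Delta=-y)=\frac{\epsilon x}{x+y},\qquad\p(\Delta=0)=1-\epsilon .
\end{equation}
Then $\E\Delta=0$ and $\Var(D)=\epsilon xy$. Put $z=\{y\,r(\mu+x)+x\,r(\mu-y)\}/(x+y)$. The vector $(p-\epsilon z)/(1-\epsilon)$ lies in $[0,1]^N$ and has sum $\mu$. Substituting it for $r(\mu)$ produces a rule with mean $p$. By Lemma~\ref{lem:real}, \eqref{eq:law} arises from a compatible prior.

If $r(\mu)\ne p$, then $\Bias(r)/\Var(D)\to\infty$ as $\epsilon\to0$. Otherwise, define
\[
\xi=\frac{r(\mu+x)-p}{x},\qquad\zeta=\frac{p-r(\mu-y)}{y}.
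\]
Both vectors have sum one, with $\xi_i\le(1-p_i)/x$ and $\zeta_i\le p_i/y$. Therefore
\[
\frac{\Bias(r)}{\Var(D)}=\frac{\|\xi-\zeta\|_1}{x+y}=\frac{2-2\sum_i\min\{\xi_i,\zeta_i\}}{x+y}\ge\frac{2(1-\psi(x,y))}{x+y}.
\]
Choosing the maximizing pair gives $\Lambda(r)\ge2\gamma$. By \eqref{eq:jensen}, we also get $\Err(r)\ge2\gamma\Var(D)$ for every compatible prior with this distribution of $D$.

\paragraph{Upper bound.} We use the polymatroid intersection theorem of \citet{edmonds}. It states that if $f$ and $g$ are nondecreasing submodular set functions with $f(\emptyset)=g(\emptyset)=0$, then
\[
\max\Big\{\sum_i\beta_i:\ \beta\ge0,\ \sum_{i\in A}\beta_i\le\min\{f(A),g(A)\}\text{ for all }A\Big\}=\min_A\{f(A)+g(A^c)\}.
\]
For nonempty $A$, define
\[
f(A)=\min_x\Big\{\frac1x\sum_{i\in A}(1-p_i)+\gamma x\Big\},\qquad
g(A)=\min_y\Big\{\frac1y\sum_{i\in A}p_i+\gamma y\Big\},
\]
where the minima are over admissible integers, and set $f(\emptyset)=g(\emptyset)=0$. A minimum of increasing affine functions is increasing and concave on $[0,\infty)$, and it remains so when its value at zero is lowered. Thus $f$ and $g$ are increasing concave functions of sums of positive weights. In particular, they are nondecreasing and submodular.

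If $A$ and $A^c$ are both nonempty, then
\[
f(A)+g(A^c)\ge\min_{x,y}\{\psi(x,y)+\gamma(x+y)\}\ge1 .
\]
On the full set, $f\ge1$ because $x\le N-\mu$, and $g\ge1$ because $y\le\mu$. Edmonds' theorem, followed by scaling down if necessary, gives a feasible $\beta$ with sum one.

Consider the truncated linear rule with these weights. For $d=\mu+x$, let $A=\{i:p_i+x\beta_i>1\}$. Then
\[
\tau(d)=x\sum_{i\in A}\beta_i-\sum_{i\in A}(1-p_i)\le\gamma x^2 .
\]
For $d=\mu-y$, the constraints from $g$ give $\tau(d)\le\gamma y^2$ in the same way. By \eqref{eq:trunc}, this rule has $\Lambda\le2\gamma$. \qed

\section{Proof of Theorem~\ref{thm:factor}}\label{app:factor}

\subsection{The upper bound}

Let $\gamma=\Lambda^\star/2$ and $\gamma'=(1+2/\sigma^2)\gamma$. We first remove the restriction to integers, by showing that
\begin{equation}\label{eq:real}
1-\psi(x,y)\le\gamma'(x+y)\qquad\text{for all real }0<x\le N-\mu,\ \ 0<y\le\mu .
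\end{equation}
Rounding $x$ and $y$ up gives $1-\psi(x,y)\le\gamma(x+y+2)$, which suffices if $x+y\ge\sigma^2$. If $x+y<\sigma^2$, then $\psi(x,y)\ge\sigma^2/(x+y)>1$, and there is nothing to prove.

Now fix a total with $\Delta\ne0$, and use the notation of Appendix~\ref{app:id}. By \eqref{eq:rho},
\[
\|\rho\|_1=2\Delta^2G,\qquad\text{where }G=\frac1{2\sigma^2}\sum_iw_i|p_i-c|=\frac1{\sigma^2}\sum_iw_i(p_i-c)_+ .
\]
Since $\Bias(\tilde p)\le\E\|\rho\|_1$, it is enough to prove
\begin{equation}\label{eq:goal}
G\le2\big(1+m+\log(1/m)\big)\gamma' .
\end{equation}
Exchanging the parties leaves $G$, $\gamma'$ and $m$ unchanged. We may therefore assume $c\ge\mu/N\ge m$.

\paragraph{The upper tail of the scores.} For $c\le t<1$, apply \eqref{eq:real} with $y=\mu$ and $x=\mu(1-t)/t\le N-\mu$. Here $1-\psi(x,y)=\sum_i(p_i-t)_+/(\mu(1-t))$ and $x+y=\mu/t$, so
\[
\sum_i(p_i-t)_+\le\gamma'\mu^2\,\frac{1-t}{t}.
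\]
Combining this with the identity $p_i(p_i-c)_+=c(p_i-c)_++2\int_c^1(p_i-t)_+\,dt$ yields
\begin{equation}\label{eq:theta}
\theta:=\frac{\sum_ip_i(p_i-c)_+}{\mu(1-c)}\le\gamma'\mu\kappa,\qquad\text{where }\kappa=\frac{2\log(1/c)}{1-c}-1 .
\end{equation}
We also have $0\le\theta<1$ and
\[
\sigma^2=\mu(1-c)-\sum_ip_i(p_i-c)\ge\mu(1-c)(1-\theta).
\]

\paragraph{Two bounds on $G$.} From $(p_i-c)_+\le(1-c)p_i$ and $\sum_iw_ip_i=c$, we get
\begin{equation}\label{eq:G1}
G\le\frac{c(1-c)}{\sigma^2}\le\frac{c}{\mu(1-\theta)}.
\end{equation}
Next, $\ell$ is affine with $\ell(c)=\sigma^2$ and $\ell(1)\ge0$. For $p_i>c$, this implies $\ell(p_i)\ge\sigma^2(1-p_i)/(1-c)$, and hence $w_i\le(1-c)p_i/\sigma^2$. Consequently,
\begin{equation}\label{eq:G2}
G\le\frac{\mu(1-c)^2\theta}{\sigma^4}\le\frac{\theta}{\mu(1-\theta)^2}.
\end{equation}

\paragraph{The case $\theta\le1/2$.} We claim that $\mu G\le(1+c)^2\theta$. If $\theta\le c/(1+c)$, this follows from \eqref{eq:G2}. Otherwise $\theta(1-\theta)\ge c/(1+c)^2$, and it follows from \eqref{eq:G1}. By \eqref{eq:theta}, we then have $G\le(1+c)^2\kappa\gamma'$.

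Using $\log(1/c)\le(1-c)/\sqrt c$ and $2\sqrt c\le1+c$, we find
\begin{align*}
(1+c)^2\kappa-2\log\frac1c&=\frac{2c(3+c)}{1-c}\log\frac1c-(1+c)^2\\
&\le(1+c)(3+c)-(1+c)^2=2(1+c).
\end{align*}
The function $2(1+c+\log(1/c))$ decreases on $(0,1]$, and $c\ge m$. This proves \eqref{eq:goal}.

\paragraph{The case $\theta>1/2$.} Let $Q=\psi(1-c,c)$. Then
\[
cQ=\mu-\frac{\sum_i(p_i-c)_+}{1-c}\le\mu(1-\theta)<\frac\mu2 .
\]
Hence $y=2cQ\le\mu$ and $x=2(1-c)Q\le\mu(1-c)/c\le N-\mu$ are admissible in \eqref{eq:real}. They satisfy $\psi(x,y)=1/2$, so $1/Q\le4\gamma'$. Moreover,
\[
c(1-c)Q=\sum_i\min\{c(1-p_i),\,(1-c)p_i\}\le\sigma^2 .
\]
By \eqref{eq:G1}, $G\le1/Q\le4\gamma'$. Since $m+\log(1/m)\ge1$, this again proves \eqref{eq:goal}.

\subsection{The landslide example}

Applying Theorem~\ref{thm:logit} to the distribution \eqref{eq:law} with $x=y=1$ shows that, whenever $\mu$ is an integer,
\begin{equation}\label{eq:local}
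\Lambda(\tilde p)\ge\frac{H}{(\sigma^2+1)^2}.
\end{equation}
Fix an integer $L\ge2$. For integers $\mu\to\infty$, let
\[
N=L^2\mu^2,\qquad p_i=\frac{\sqrt i-\sqrt{i-1}}{L},\quad i=1,\dots,N .
\]
These scores decrease from $1/L$ and sum to $\mu$. Thus $\Lambda^\star>0$, $m=1/(L^2\mu)$, and $(1-1/L)\mu\le\sigma^2\le\mu$.

The truncated linear rule with $\beta=p/\mu$ starts from $dp/\mu$. Nothing is truncated unless $d>L\mu$. In that case $d-\mu\ge(1-1/L)d$, and
\[
\tau(d)=\max_{0\le k\le N}\big(d\sqrt{k/N}-k\big)\le\frac{d^2}{4N}.
\]
By \eqref{eq:trunc},
\begin{equation}\label{eq:star}
\Lambda^\star\le\frac1{2N(1-1/L)^2}.
\end{equation}

It remains to bound $H$ from below. Let $n=\lfloor N/\log^2N\rfloor$. With constants depending on $L$, we have $p_i^2=1/(4L^2i)+\mathcal O(i^{-2})$ and $\sum_ip_i^3=\mathcal O(1)$. It follows that
\[
\sum_{i\le n}v_ip_i=\frac{\log n}{4L^2}+\mathcal O(1),\qquad
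\bar p=\mathcal O\Big(\frac{\log N}{\mu}\Big),\qquad
\sum_{i\le n}v_i\le\frac{\sqrt n}{L}\le\frac{\mu}{\log N}.
\]
Therefore
\[
H\ge2\sum_{i\le n}v_i(p_i-\bar p)=(1-o(1))\frac{\log N}{2L^2},
\]
and \eqref{eq:local} gives $\Lambda(\tilde p)\ge(1-o(1))(\log N)/(2N)$. Since $\log N=2\log(1/m)-2\log L$, comparison with \eqref{eq:star} yields
\[
\frac{\Lambda(\tilde p)}{\Lambda^\star}\ge(2-o(1))\Big(1-\frac1L\Big)^2\log\frac1m .
\]
Choosing $L$ with $2(1-1/L)^2>2-\varepsilon$, and then taking $\mu$ large, completes the proof. \qed

\end{document}
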